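# $L_2$-norm posterior contraction in Gaussian models with arbitrary priors on unbounded variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Testing arguments give a single contraction rate for the mean and the variances of a Gaussian model, so the rate for the mean inherits the complexity of the variance prior. We show that this dependence can be removed, even when each observation has its own variance and the prior puts no upper bound on the variances. For a general class of priors on the mean and every independent prior on the variances, the precision-weighted $L_2$-error contracts at the known-variance rate wherever the variances stay above a fixed fraction of the noise level. No prior mass, entropy, smoothness or consistency condition is imposed on the variances. The proof rests on a new moment inequality for the integrated likelihood. We apply the result to high-dimensional and nonparametric regression. In linear regression, we also obtain an efficient Bernstein–von Mises theorem without smoothness, and we find the sharp order of the lower truncation that it requires.

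## 1. Introduction

Consider independent observations
$$
y_i\sim \mathrm N(\mu_{0i},\sigma_{0i}^2),\qquad i=1,\dots,n, \tag{1}
$$
where $\mu_0\in\mathbb R^n$ and $\sigma_0\in(0,\infty)^n$ are unknown and may change with $n$. We assign independent priors to $\mu$ and $\sigma$. If the prior forces the $\sigma_i$ to coincide, this is the usual model with one unknown variance. Other priors give variance functions of covariates, stochastic volatility, outlier models and scale mixtures of normal errors. In these models the variances are often harder to estimate than the mean, and their prior is often misspecified. We ask whether this harms the posterior of $\mu$.

The theory of Ghosal et al. (2000) and Ghosal and van der Vaart (2007) does not answer this question. It compares the likelihood with the true density, so its rate is limited by the prior mass and entropy of both parameters. For one unknown variance, Jeong (2025) constructs $L_2$-tests that avoid truncating the prior, and shows that the variance is then harmless under mild conditions. For variance functions, Hu (2010) derives joint rates. Jeong and Ghosal (2021, Section 5.6) recover the optimal rate for sparse coefficients when the variance function has smoothness greater than one. Norets (2015) and Chae et al. (2019) prove Bernstein–von Mises theorems that allow non-Gaussian errors, under regularity conditions on the nuisance model. Seizilles and Siebel (2026) obtain contraction conditionally on misspecified variances. Such conditional results do not extend directly to the marginal posterior, because a rich variance prior is fitted to the same noise as the mean.

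We show that the complexity of the variance prior is irrelevant to the rate for the mean. Our main result bounds $\sum_i(\mu_i-\mu_{0i})^2/\sigma_i^2$ under the posterior, using conditions on the prior of $\mu$ alone. It is nonasymptotic, and it covers spike-and-slab, random series and Gaussian priors. The fitted variances may be arbitrarily large and the true variances arbitrarily small. The only restriction is a lower bound on the fitted variances, and we show that some such bound is necessary. In linear regression we determine its order: if the variances contract at rate $\delta_n$, a lower bound on the $\sigma_i$ of larger order than $\delta_n$ gives efficient inference, whereas the bound $\delta_n$ does not. The general theory is in Section 2, the applications are in Section 3, and Section 4 discusses what remains open.

## 2. Main results

Let $\mathbb E_0$ denote expectation under (1), and let $p_{\mu,\sigma}$ be the density of $y$ under $(\mu,\sigma)$. The vector $\mu$ may be a function of an underlying parameter, such as a coefficient vector, in which case events and partitions may refer to that parameter. Fix any $\bar\sigma\ge\max_i\sigma_{0i}$. For $\kappa\ge1$, define
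$$
\Sigma_\kappa=\{\sigma:\min_i\sigma_i\ge\bar\sigma/\kappa\},\qquad
\langle u,v\rangle_\sigma=\sum_{i=1}^n\frac{u_iv_i}{\sigma_i^2},\qquad \|v\|_\sigma^2=\langle v,v\rangle_\sigma .
$$
Put $\xi=y-\mu_0$, and let $\nu(d\sigma)\propto p_{\mu_0,\sigma}(y)\Pi(d\sigma)$ be the posterior of $\sigma$ when the mean is known. The joint posterior is
$$
\Pi(d\mu,d\sigma\mid y)\propto \exp\{\langle\xi,\mu-\mu_0\rangle_\sigma-\tfrac12\|\mu-\mu_0\|_\sigma^2\}\,\Pi(d\mu)\,\nu(d\sigma). \tag{2}
$$
We also use the standardized quantities
$$
z_i=\xi_i/\sigma_{0i},\qquad h_i=(\mu_i-\mu_{0i})/\sigma_{0i},\qquad \omega_i=\sigma_{0i}^2/\sigma_i^2,\qquad s_i=\log(\sigma_i/\sigma_{0i}).
$$

The first theorem takes the place of a local test. It shows that the linear term in (2) is dominated by strictly less than the quadratic term, although $\nu$ depends on the noise.

**Theorem 1 (Integrated likelihood).** *There is a universal constant $K\in(0,1/3)$ with the following property. Let $\kappa\ge1$, $c=K^2\kappa^{-6}$ and $\lambda=K^3\kappa^{-8}$. For every prior supported on $\Sigma_\kappa$ and every $v\in\mathbb R^n$,*
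$$
\mathbb E_0\left(\int\exp\{\langle\xi,v\rangle_\sigma-(\tfrac12-c)\|v\|_\sigma^2\}\,\nu(d\sigma)\right)^{2\lambda}\le1 .
$$

*Proof.* Put $b=\kappa^2$, so that $0<\omega_i\le b$ and $\lambda b=Kc$. Below, $C$ denotes universal constants that do not depend on $K$, and $K$ is taken sufficiently small. Define
$$
\Lambda(u)=-\log\int e^{-\sum_i\omega_iu_i}\prod_i\omega_i^{1/2}\,\Pi(d\sigma),\qquad u\in\mathbb R^n .
$$
This function is concave, Lipschitz and nondecreasing in each coordinate. With $h_i=v_i/\sigma_{0i}$, the integral in the theorem equals $e^{\Lambda(U)-\Lambda(V)}$, where
$$
U_i=z_i^2/2,\qquad V_i=(z_i-h_i)^2/2-ch_i^2 .
$$

Let $\mathcal C$ be the class of $C^2$ functions $\phi$ on $\mathbb R$ with $0\le\phi'\le b$ and $-b\phi'\le\phi''\le0$. The derivatives $\partial_i\Lambda$ and $-\partial_i^2\Lambda$ are the mean and the variance of $\omega_i$ under a probability measure. Hence every one-dimensional section of $\Lambda$ belongs to $\mathcal C$, as does every average of sections. For $\phi\in\mathcal C$, write $w=\phi'(0)$. Since $\phi'$ is nonincreasing and $e^{bu}\phi'(u)$ is nondecreasing,
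$$
\phi'(u)\ge we^{-bu}\quad(u\ge0),\qquad \phi'(u)\le we^{bu_-}\quad(u\in\mathbb R), \tag{3}
$$
where $u_-=\max(-u,0)$.

*Step 1: Reduction to one coordinate.* Call a pair $(U,V')$ of integrable random variables *balanced* if there are a random element $W$ and probability measures $\rho_W$ on $\mathbb R$, with finite first moments, such that for every value of $W$ and every $\phi\in\mathcal C$,
$$
\mathbb E\big[e^{4\lambda(\phi(U)-\rho_W\phi)}\mid W\big]\le1,\qquad
\mathbb E\big[e^{4\lambda(\rho_W\phi-\phi(V'))}\mid W\big]\le1. \tag{4}
$$
Here $\rho_W\phi=\int\phi\,d\rho_W$. If an independent coin selects one of two balanced pairs, the resulting pair is balanced, because the coin can be included in $W$.

Suppose that the triples $(U_i,V_i',W_i)$ are independent and satisfy (4). Condition on all the $W_i$. Let $\Lambda_i(u_1,\dots,u_i)$ be the integral of $\Lambda$ over its last $n-i$ coordinates with respect to $\bigotimes_{j>i}\rho_{W_j}$. Then
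$$
\Lambda(U)-\Lambda_0=\sum_{i=1}^n\big\{\Lambda_i(U_1,\dots,U_i)-\rho_{W_i}\Lambda_i(U_1,\dots,U_{i-1},\cdot)\big\}.
$$
Applying (4) successively to $U_n,\dots,U_1$ gives $\mathbb Ee^{4\lambda(\Lambda(U)-\Lambda_0)}\le1$. In the same way, $\mathbb Ee^{4\lambda(\Lambda_0-\Lambda(V'))}\le1$. The Cauchy–Schwarz inequality yields $\mathbb Ee^{2\lambda(\Lambda(U)-\Lambda(V'))}\le1$.

If also $\mathbb E[V_i'\mid z_i]\le V_i$ for all $i$, then monotonicity and concavity give $\Lambda(V)\ge\mathbb E[\Lambda(V')\mid z]$. The theorem then follows from Jensen's inequality. We may therefore drop the index $i$ and assume by symmetry that $h\ge0$. It remains to construct a balanced pair $(U,V')$ with $U=z^2/2$ and
$$
\mathbb E[V'\mid z]\le(z-h)^2/2-ch^2. \tag{5}
$$

*Step 2: Pairs obtained by reflection.* For $g\ge0$, put $t=zg-g^2/2$, so that $(z-g)^2/2=U-t$. Accept the reflection $z\mapsto g-z$ with probability $\min(1,e^{t/2})$. Let $R_g=U-t$ on acceptance and $R_g=U$ on rejection. We claim that $(U,R_g)$ is balanced.

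Let $W$ record the decision. On rejection, let it also record $z$, and take $\rho_W=\delta_U$. Then (4) is trivial. On acceptance, let $W$ also record $|z-g/2|$. This determines $T=|t|$ and the unordered pair $\{U,R_g\}=\{l,l+T\}$. Take $\rho_W$ uniform on this pair.

The conditional odds of $U=l+T$ against $U=l$ are $e^{-T}/e^{-T/2}=e^{-T/2}$. With $k=\phi(l+T)-\phi(l)\in[0,bT]$, both expectations in (4) therefore equal
$$
\frac{\cosh(T/4-2\lambda k)}{\cosh(T/4)} .
$$
This is at most one because $4\lambda b\le1$, which proves the claim. Moreover,
$$
\mathbb E[R_g\mid z]=(z-g)^2/2-t_-(1-e^{-t_-/2}). \tag{6}
$$

*Step 3: Pairs with a positive drift.* Let $z'$ be a standard normal variable, arbitrarily dependent on $z$, and put $Q=2+z^2+z'^2$. We claim that $(U,V')$ is balanced if
$$
-\frac{Q}{40b}\le V'\le Q,\qquad \mathbb E\phi(V')\ge\mathbb E\phi(U)+c\,\phi'(0)\quad\text{for all }\phi\in\mathcal C. \tag{7}
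$$
We may assume $\phi(0)=0$. Let $Y$ be $\phi(U)$ or $\phi(V')$. Then $|Y|\le bQ$, and (3) gives $|Y|\le wQe^{Q/40}$. Use $e^x\le1+x+x^2e^{|x|}/2$, together with $4\lambda b\le1/20$ and $\mathbb EQ^2e^{Q/10}\le C$. This gives
$$
\mathbb Ee^{\pm4\lambda(Y-\mathbb EY)}\le e^{C\lambda^2w^2}\le e^{2\lambda cw},
$$
where the last step uses $w\le b$ and $\lambda b=Kc$. Take $W$ constant, and let $\rho$ be the equal mixture of the laws of $U$ and $V'$. Both $\rho\phi-\mathbb E\phi(U)$ and $\mathbb E\phi(V')-\rho\phi$ are at least $cw/2$, so (4) holds.

*Step 4: Construction of $V'$.* Put $\gamma=Kb^{-3/2}$ and $X=(z-h)^2/2$.

*Case 1: $h^2\ge\gamma$.* The law of $|z-h|$ is stochastically increasing in $h\ge0$. We can therefore choose $z'$ so that $X_0=(z'-\sqrt\gamma)^2/2\le X$. Let
$$
V'=(1-4c)X_0-2cz^2 .
$$
Since $h^2\le4X+2z^2$, we have $V'\le X-ch^2$, which gives (5). The first part of (7) is immediate. For the second part,
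$$
\mathbb E\phi(X_0)-\mathbb E\phi(U)=\int_0^\infty\phi'(u)\big[\Pr\{U\le u\}-\Pr\{X_0\le u\}\big]du ,
$$
and the bracket is nonnegative. The density of $|z'-\sqrt\gamma|$ relative to that of $|z|$ is $e^{-\gamma/2}\cosh(\sqrt\gamma x)$, which is at most $e^{-\gamma/4}$ for $x^2\le1/2$. Thus the bracket is at least $\gamma\sqrt u/C$ for $u\le1/4$. By (3), the integral over $u\le1/(4b)$ is at least $\gamma b^{-3/2}w/C$.

Also $0\le X_0-V'\le4cQ$, so (3) gives $\phi(X_0)-\phi(V')\le4cwQe^{Q/40}$. Consequently,
$$
\mathbb E\phi(V')-\mathbb E\phi(U)\ge(K/C-CK^2)\,b^{-3}w\ge cw .
$$

*Case 2: $h^2<\gamma$.* Let $\mathcal E=\{-b^{-1/2}\le z\le-b^{-1/2}/2\}$ and
$$
V''=U-\gamma+\mathbf 1_{\mathcal E}/b .
$$
On $\mathcal E$ we have $U+1/b\le3/(2b)$. Hence (3) gives
$$
\mathbb E\phi(V'')-\mathbb E\phi(U)\ge\big\{e^{-3/2}b^{-1}\Pr(\mathcal E)-\gamma e^{b\gamma}\big\}w\ge(C^{-1}-2K)\,b^{-3/2}w\ge cw .
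$$
Thus $V''$ satisfies (7) with $z'=z$.

Put $q=h^2/32$ and $g=h/(1-q)$. Using an independent coin, let $V'=V''$ with probability $q$ and $V'=R_g$ otherwise. Then $(U,V')$ is balanced. By (6),
$$
\mathbb E[V'\mid z]=X+\frac{qh^2}{2(1-q)}-q\gamma+\Big\{\frac qb\mathbf 1_{\mathcal E}-(1-q)\,t_-(1-e^{-t_-/2})\Big\}.
$$
On $\mathcal E$ we have $t_-\ge h/(2\sqrt b)$, and hence $t_-(1-e^{-t_-/2})\ge h^2/(16b)$. The term in braces is therefore nonpositive everywhere. Since $h^2<\gamma$,
$$
\mathbb E[V'\mid z]\le X-q\gamma/4=X-\gamma h^2/128\le X-ch^2 .
$$
This proves (5). $\square$

The use of two martingales in Step 1 is modeled on the forward–backward decomposition for reversible processes (Lyons and Zheng, 1988; Naor et al., 2006). The acceptance rule in Step 2 is a variant of that of Metropolis et al. (1953). The gain $c>0$ is what allows unbounded variances, since it is measured in the norm $\|\cdot\|_\sigma$ itself.

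We now pass to the posterior. The second condition below is a summability condition of the kind used by Walker (2004) and Zhang (2006). Both conditions concern only the prior of $\mu$, and both remain valid when $\epsilon_n$ is increased.

**Theorem 2 (Posterior contraction).** *Let $\kappa\ge1$, and let $\lambda$ be as in Theorem 1. Suppose that, for some $\epsilon_n>0$ and some countable measurable partition $\{A_j\}$ whose members have $L_2$-diameter at most $\sqrt n\epsilon_n$ in $\mu$,*
$$
\Pi\{\|\mu-\mu_0\|_2^2\le n\epsilon_n^2\}\ge e^{-n\epsilon_n^2/\bar\sigma^2},\qquad
\sum_j\Pi(A_j)^\lambda\le e^{n\epsilon_n^2/\bar\sigma^2}. \tag{8}
$$
*Put $M=M_0\kappa^{16}$, where $M_0$ is a universal constant. Then, for every prior for $\sigma$ on $(0,\infty)^n$,*
$$
\mathbb E_0\Pi\left\{\sum_{i=1}^n\frac{(\mu_i-\mu_{0i})^2}{\sigma_i^2}>\frac{Mn\epsilon_n^2}{\bar\sigma^2},\ \sigma\in\Sigma_\kappa\ \Big|\ y\right\}\le3e^{-n\epsilon_n^2/\bar\sigma^2}.
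$$
*The same bound holds for $\mathbb E_0\Pi\{\mu\in F,\sigma\in\Sigma_\kappa\mid y\}$ whenever $\Pi(F)\le e^{-Mn\epsilon_n^2/\bar\sigma^2}$.*

*Proof.* Conditioning the posterior on $\Sigma_\kappa$ amounts to conditioning the prior. We may therefore assume $\Pi(\Sigma_\kappa)=1$. Write $r^2=n\epsilon_n^2/\bar\sigma^2$ and $v=\mu-\mu_0$.

The measure $\nu$ depends only on $|\xi_1|,\dots,|\xi_n|$. Averaging first over the signs of the $\xi_i$, we obtain for every $u\in\mathbb R^n$ that
$$
\mathbb E_0\int e^{\langle\xi,u\rangle_\sigma}\nu(d\sigma)\le\prod_i\mathbb E_0\cosh(\kappa^2\xi_iu_i/\bar\sigma^2)\le e^{\kappa^4\|u\|_2^2/(2\bar\sigma^2)}. \tag{9}
$$
Define
$$
I(A)=\int_A\int\exp\{\langle\xi,v\rangle_\sigma-(\tfrac12-\tfrac c4)\|v\|_\sigma^2\}\,\nu(d\sigma)\,\Pi(d\mu).
$$
Let $A\subset A_j$ have positive prior mass. Fix a value $v_A$ of $v$ on $A$, and put $u=v-v_A$ and $g=v_A/(1-c)$. Use $1-2c\le(1-c)^2$ and $\|v_A\|_\sigma^2\le(1+c/2)\|v\|_\sigma^2+(1+2/c)\|u\|_\sigma^2$. These give
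$$
\langle\xi,v\rangle_\sigma-(\tfrac12-\tfrac c4)\|v\|_\sigma^2
\le(1-c)\big\{\langle\xi,g\rangle_\sigma-(\tfrac12-c)\|g\|_\sigma^2\big\}+c\,\langle\xi,u/c\rangle_\sigma+\frac{\|u\|_\sigma^2}{c}.
$$
Since $\|u\|_\sigma^2\le\kappa^2r^2$, Hölder's inequality yields $I(A)\le e^{\kappa^2r^2/c}\,\Pi(A)J^{1-c}L^c$. Here $J$ is the integral in Theorem 1 at $g$, and
$$
L=\frac1{\Pi(A)}\int_A\int e^{\langle\xi,u/c\rangle_\sigma}\nu(d\sigma)\Pi(d\mu).
$$
Theorem 1 gives $\mathbb E_0J^{2\lambda}\le1$, and (9) gives $\mathbb E_0L\le e^{\kappa^4r^2/(2c^2)}$. By the Hölder and Jensen inequalities,
$$
\mathbb E_0I(A)^{2\lambda}\le\Pi(A)^{2\lambda}e^{3\lambda\kappa^4r^2/c}\le\Pi(A)^{2\lambda}e^{\kappa^2r^2}.
$$
The map $x\mapsto x^{2\lambda}$ is subadditive. Therefore, for any event $F$,
$$
\mathbb E_0I(F)^{2\lambda}\le e^{\kappa^2r^2}\sum_j\Pi(F\cap A_j)^{2\lambda}\le\Pi(F)^\lambda e^{2\kappa^2r^2}.
$$
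By Markov's inequality, $I(F)\le\Pi(F)^{1/2}e^{3\kappa^2r^2/(2\lambda)}$ with probability at least $1-e^{-r^2}$.

For the normalizing constant in (2), let $B=\{\|v\|_2\le\bar\sigma r\}$. Let $L'$ be the average of $e^{-\langle\xi,v\rangle_\sigma}$ under $\Pi(\cdot\mid B)\otimes\nu$. By Jensen's inequality, the normalizing constant is at least $\Pi(B)e^{-\kappa^2r^2/2}/L'$. By (8), (9) and Markov's inequality, this is at least $e^{-3\kappa^4r^2}$ with probability at least $1-e^{-r^2}$.

Put $M'=3\kappa^2/(2\lambda)+3\kappa^4$. With probability at least $1-2e^{-r^2}$,
$$
\int\mathbf 1_F\,e^{c\|v\|_\sigma^2/4}\,\Pi(d\mu,d\sigma\mid y)\le\Pi(F)^{1/2}e^{M'r^2}.
$$
Choose $M_0$ so that $M\ge4(M'+1)/c$ for all $\kappa\ge1$. The first assertion follows by taking $F$ to be the whole space. The second follows by dropping the exponential factor in the integral. $\square$

The variance prior in Theorem 2 need not assign any mass near $\sigma_0$, and its support may have entropy of order $n$ or more. By conditioning on $\sigma_0$, the theorem also covers true errors that are scale mixtures of normals with scales at most $\bar\sigma$.

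A very weak prior mass condition removes the weights from the loss. For $\eta\in(0,1)$, let $\|v\|_{2,\eta}$ be the $L_2$-norm of $v$ after deleting its $\lfloor\eta n\rfloor$ largest coordinates in absolute value.

**Theorem 3 (Posterior contraction; unweighted norm).** *Suppose that (8) holds for a fixed $\kappa$, with $\epsilon_n\le\bar\sigma$ and $n\epsilon_n^2/\bar\sigma^2\to\infty$. Suppose also that $\mathbb E_0\Pi\{\sigma\notin\Sigma_\kappa\mid y\}\to0$ and that, for some constant $C$,*
$$
\Pi\{\bar\sigma/\kappa\le\sigma_i\le\kappa\bar\sigma\text{ for all }i\}\ge e^{-Cn}. \tag{10}
$$
*Then, for every $\eta\in(0,1)$, there is a constant $M_\eta$ such that*
$$
\mathbb E_0\Pi\{\|\mu-\mu_0\|_{2,\eta}>M_\eta\sqrt n\epsilon_n\mid y\}\to0 .
$$

*Proof.* Rescale so that $\bar\sigma=1$. With probability tending to one, $\|\xi\|_2\le2\sqrt n$. On this event, (8) and (10) give $\int p_{\mu,\sigma}(y)\,d\Pi\ge e^{-C_1n}$ for some $C_1>0$. Since $p_{\mu,\sigma}\le\prod_i\sigma_i^{-1}$, the posterior probability of $\{\sum_i\log\sigma_i>(C_1+1)n\}$ is then at most $e^{-n}$.

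On the rest of $\Sigma_\kappa$, the numbers $\log(\kappa\sigma_i)$ are nonnegative and sum to at most $C_2n$. At most $\eta n$ of them exceed $C_2/\eta$. Hence $\|v\|_{2,\eta}\le e^{C_2/\eta}\|v\|_\sigma$ for all $v$, and Theorem 2 applies. $\square$

The condition on $\Sigma_\kappa$ is automatic if the variance prior has a lower bound of order $\bar\sigma$. For untruncated priors, it can be verified from a preliminary joint rate that may be much slower than $\epsilon_n$. The next result provides such a rate. We write $N(\cdot,\cdot,\cdot)$ for the covering number.

**Theorem 4 (Preliminary rate without truncation).** *Let $t_n\to\infty$, and let $B$ and $D$ be constants. Suppose that, for a set $\Theta_n\subset\mathbb R^{2n}$ and a sufficiently large constant $E$ depending only on $B$,*
$$
\begin{gathered}
\Pi\{\|h\|_2^2+\|s\|_2^2\le t_n^2,\ \|s\|_\infty\le B\}\ge e^{-t_n^2},\\
N(t_n,\Theta_n,\|\cdot\|_2)\le e^{Dt_n^2},\qquad \Pi\{(h,s)\notin\Theta_n\}\le e^{-Et_n^2}.
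\end{gathered}
$$
*Then, for some constant $M_1$, the posterior probability that $(h,s)\in\Theta_n$ and $\sum_i\min(1,h_i^2+s_i^2)\le M_1t_n^2$ tends to one in probability.*

*Proof.* On the set in the first condition, the mean and variance of $\log(p_{\mu_0,\sigma_0}/p_{\mu,\sigma})$ are $O(t_n^2)$. By Jensen's and Chebyshev's inequalities, $\int(p_{\mu,\sigma}/p_{\mu_0,\sigma_0})(y)\,d\Pi\ge e^{-C_0t_n^2}$ with probability tending to one, where $C_0$ depends only on $B$. By Fubini's theorem, for functions $\psi_n(y,\mu,\sigma)\in[0,1]$,
$$
e^{C_0t_n^2}\int\mathbb E_{\mu,\sigma}\psi_n\,d\Pi\to0
\quad\Longrightarrow\quad
\mathbb E_0\int\psi_n\,d\Pi(\cdot\mid y)\to0. \tag{11}
$$

To construct tests, add independent standard normal noise to $z$. Under $(h,s)$, the result has law $\bigotimes_i\mathrm N(h_i,1+e^{2s_i})$. Let $H^2$ be the sum of the squared Hellinger distances between the factors of two such laws. The affinity between $\mathrm N(m,a^2)$ and $\mathrm N(m',a'^2)$ is
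$$
\{\cosh\log(a/a')\}^{-1/2}\exp\left\{-\frac{(m-m')^2}{4(a^2+a'^2)}\right\}.
$$
Since $x\mapsto\frac12\log(1+e^{2x})$ is 1-Lipschitz with positive derivative, it follows that
$$
H((h,s),(h',s'))\le C\|(h,s)-(h',s')\|_2,\qquad
H^2((h,s),0)\ge C^{-1}\sum_i\min(1,h_i^2+s_i^2).
$$

Lemma 2 of Ghosal and van der Vaart (2007) provides, for a product law at $H$-distance $R$ from the truth, a test against the $H$-ball of radius $R/18$ around it. Both errors are at most $e^{-K'R^2}$, with $K'$ universal. Cover $\Theta_n\cap\{H(\cdot,0)>M_2t_n\}$ by at most $e^{Dt_n^2}$ Euclidean balls of radius $2t_n$ centered in this set, and take the maximum of the corresponding tests. For large $M_2$, its type-I error tends to zero, and its type-II error is at most $e^{-K'M_2^2t_n^2}$. Average this test over the added noise and apply (11), with $E>C_0$. $\square$

The first example below shows that the summability condition is automatic for Gaussian priors. The others show that the main features of Theorems 2 and 3 are needed.

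**Example 1 (Gaussian priors).** Let $\mu$ be centered Gaussian, and take $\bar\sigma=1$. Assume only the first condition of (8), with $r=\sqrt n\epsilon_n\ge1$. Anderson's inequality gives $\Pi\{\|\mu\|_2\le r\}\ge e^{-r^2}$. Let $\mathbb H_1$ and $\mathbb B_1$ be the unit balls of the reproducing kernel Hilbert space and of $L_2$.

We argue as in van der Vaart and van Zanten (2008). By Borell's inequality, the complement of $\mathcal M_j=3\sqrt j\,r\mathbb H_1+r\mathbb B_1$ has mass at most $e^{-jr^2}$. The Cameron–Martin formula gives $N(2r,a\mathbb H_1,\|\cdot\|_2)\le e^{a^2/2+r^2}$ for $a>0$. After scaling by $3/\sqrt\lambda$, we see that $\mathcal M_j$ is covered by $e^{\lambda jr^2/2+r^2}$ balls of radius $(1+6/\sqrt\lambda)r$. Partitioning the successive differences of the $\mathcal M_j$ accordingly bounds the sum in (8) by
$$
\sum_{j\ge1}e^{\lambda jr^2/2+r^2-\lambda(j-1)r^2}\le 2e^{2r^2}/\lambda .
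$$
Thus (8) holds with $r^2$ replaced by a universal multiple of $\kappa^8r^2$. Summing Theorem 2 over $\kappa=1,2,4,\dots$ gives a universal $C$ such that
$$
\mathbb E_0\Pi\big\{\|\mu-\mu_0\|_\sigma^2>Cr^2\max(1,\max_i\sigma_i^{-24})\mid y\big\}\le6e^{-r^2}.
$$
This bound makes no assumption on the variance prior.

**Example 2 (A single sieve is not enough).** Let $\sigma_{0i}=1$, and let the variance prior be the point mass at $\sigma_i^2=1/2$. Give $\mu$ the prior $(1-e^{-\sqrt n})\delta_{\mu_0}+e^{-\sqrt n}\mathrm N_n(\mu_0,I_n/2)$. The conditions on $\mu$ in Theorem 4 of Jeong (2025) hold with $n\epsilon_n^2=\log n$. However, the second component has the true marginal law for $y$, so its Bayes factor grows exponentially in $n$. The posterior selects it, and $\|\mu-\mu_0\|_2^2$ is of order $n$.

**Example 3 (Trimming is needed).** Let $y\sim\mathrm N_n(0,I_n)$ and $\mu=(\theta,0,\dots,0)^T$ with $\theta\sim\mathrm N(0,n^2)$. Give mass $e^{-n}$ to $\sigma=(1,\dots,1)$ and the remaining mass to $(e^{n/2},1,\dots,1)$. Theorem 3 applies with $n\epsilon_n^2\asymp\log n$. The posterior selects the second vector, so $|\theta|$ remains of order $n$.

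**Example 4 (General covariance matrices).** Let $y=(y_1,w^T)^T\sim\mathrm N_n(0,I_n)$ and $\mu=(\theta,0,\dots,0)^T$ with $\theta\sim\mathrm N(0,1)$. Draw $g$ uniformly from the unit sphere of $\mathbb R^{n-1}$. Given $g$, let the precision matrix have the quadratic form
$$
(x,w)\mapsto20(\|w\|_2^2-a^2)+(a-x)^2+x^2,\qquad a=g^Tw .
$$
Its eigenvalues do not depend on $g$ and are bounded away from zero and infinity. Each fixed $g$ gives $\theta=O_P(1)$, because $\theta\mid g,y\sim\mathrm N((2y_1-a)/3,1/3)$.

The posterior density of $g$ is proportional to $e^{10a^2-R}$, where $0\le R\le a^2+3y_1^2/2$. The set $\{a^2\ge\|w\|_2^2/2\}$ has prior mass at least $4^{-n}$. Hence the posterior mass of $\{a^2\le\|w\|_2^2/4\}$ is at most $4^ne^{-2\|w\|_2^2+3y_1^2/2}$, which tends to zero in probability. Under the marginal posterior, $|\theta|$ is therefore of order $\sqrt n$. Theorem 2 thus depends on the diagonal structure and does not follow from its validity at each fixed covariance matrix.

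## 3. Application

### 3.1. High-dimensional regression

Let $\mu_0=X\beta_0$, where $X\in\mathbb R^{n\times p}$, $p\ge n$, and $\beta_0$ has nonempty support $S_0$ with $|S_0|\log p=o(n)$. As in Jeong (2025), take $\Pi\{S\}\propto\binom p{|S|}^{-1}p^{-A|S|}$, with independent $\mathrm N(0,\tau^2)$ coefficients on $S$. Assume that $\max(1,\|\beta_0\|_\infty)\le\tau$, and that $\tau$, $\max_{ij}|X_{ij}|$ and $1/\bar\sigma$ are at most $p^B$ for a constant $B$. Let the variance prior be any distribution on $\Sigma_\kappa$ that satisfies (10), and choose $A\ge(3B+4)/\lambda$.

For each $S$, divide $\mathbb R^S$ into cubes of side $\ell=p^{-2B-2}$. The image of each cube under $X$ has diameter at most $\bar\sigma$. For one coefficient, the $\lambda$th powers of the interval probabilities sum to at most $C_\lambda\tau/\ell$. For large $p$, it follows that
$$
\sum_j\Pi(A_j)^\lambda\le\sum_{k\ge0}\big(C_\lambda\,p^{3B+3-\lambda A}\big)^k\le2 .
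$$
The cube containing $\beta_0$ has prior mass at least $e^{-C|S_0|\log p}$. Thus (8) holds with $\epsilon_n\asymp\bar\sigma\sqrt{(|S_0|\log p)/n}$. The last assertion of Theorem 2 also shows that the posterior concentrates on $|S|\le C_1|S_0|$ for some $C_1$.

Suppose that, for fixed $\eta,\phi_0>0$, every $(C_1+1)|S_0|$-sparse vector $u$ satisfies $\|Xu\|_{2,\eta}\ge\phi_0\sqrt n\|u\|_2$. Theorem 3 then gives, for some constant $M$,
$$
\mathbb E_0\Pi\Big\{\|\beta-\beta_0\|_2>M\bar\sigma\sqrt{(|S_0|\log p)/n}\ \Big|\ y\Big\}\to0 .
$$
This is the usual known-variance rate, and the $n$ true variances need no structure at all.

The design condition holds with probability tending to one if the entries of $X$ are independent standard normal. Indeed, the smallest singular value of an $m\times k$ standard normal matrix is below $\sqrt m-\sqrt k-\sqrt n/2$ with probability at most $e^{-n/8}$ (Davidson and Szarek, 2001). For small $\eta$, a union bound over the supports and the deleted rows applies.

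### 3.2. Adaptive nonparametric regression

Let $\mu_{0i}=f_0(i/n)$ and $\bar\sigma\asymp1$, where $f_0$ is $\alpha$-Hölder on $[0,1]$. Expand $f$ in $J$ B-splines of degree $q\ge\alpha-1$ with uniform knots. Use independent standard normal coefficients and $\Pi\{J=j\}\propto n^{-Aj}$ for $j>q$.

The first condition of (8) holds with $\epsilon_n\asymp((\log n)/n)^{\alpha/(2\alpha+1)}$ by the usual spline approximation (Shen and Ghosal, 2015). The supremum norm of a spline is at most that of its coefficients, so we may partition the coefficients into cubes of side $1/n$. The sum in (8) is then at most $\sum_j\Pi\{J=j\}^\lambda(C_\lambda n)^j$, which is polynomial in $n$ when $A\ge2/\lambda$. For every variance prior on $\Sigma_\kappa$, Theorem 2 gives the adaptive rate $\epsilon_n$ in the weighted norm. Under (10), Theorem 3 gives it in the trimmed norm.

For a smooth variance function, neither truncation nor trimming is needed. Suppose that $\log\sigma_{0i}=g_0(i/n)$, where $g_0$ is $\alpha'$-Hölder with $\alpha'\le q+1$. Give $\log\sigma$ an independent copy of the spline prior, and assume $\zeta=\min(\alpha,\alpha')>1/2$. The conditions of Theorem 4 hold with
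$$
t_n^2\asymp n\{(\log n)/n\}^{2\zeta/(2\zeta+1)}=o(\sqrt n).
$$
The sieve consists of pairs of splines with dimensions $O(t_n^2/\log n)$ and coefficients bounded by $n$.

On this sieve, each knot interval contains at least a multiple of $n/t_n^2\gg t_n^2$ design points. By Theorem 4, with posterior probability tending to one, $|s_i|\le1$ at half or more of the design points in every interval. These points include $q+1$ points separated by a fixed fraction of the interval length. Lagrange interpolation bounds $\|\log\sigma\|_\infty$ by a constant depending only on $q$ and $\|g_0\|_\infty$.

The posterior therefore concentrates on $[\bar\sigma/\kappa,\kappa\bar\sigma]^n$ for a constant $\kappa$ that does not depend on $A$. For $A\ge2/\lambda$, Theorem 2 gives the rate $((\log n)/n)^{\alpha/(2\alpha+1)}$ for $n^{-1/2}\|\mu-\mu_0\|_2$, even if $\alpha'<\alpha$.

### 3.3. Efficient inference in linear regression

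Let $\mu_0=X\beta_0$ with $p$ and $\beta_0$ fixed. Assume that the rows $x_i$ are bounded, and that the $\sigma_{0i}$ and the eigenvalues of $X^TX/n$ are bounded away from zero and infinity. Give $\beta$ a fixed prior with a bounded, continuous, positive density and finite moments of all orders. Define
$$
\mathcal I_n=\sum_ix_ix_i^T/\sigma_{0i}^2,\qquad \hat\beta=\mathcal I_n^{-1}\sum_ix_iy_i/\sigma_{0i}^2 .
$$
Thus $\hat\beta$ is the weighted least squares estimator with the true weights.

**Theorem 5 (Bernstein–von Mises).** *Let $\delta_n\to0$ with $n\delta_n^2\ge\log n$. Suppose that the variance prior is supported on $\{\min_i\sigma_i\ge\tau_n\}$ and that, for some constant $B$,*
$$
\Pi\{\|s\|_2^2\le n\delta_n^2,\ \|s\|_\infty\le B\}\ge e^{-n\delta_n^2}.
$$
*Assume one of the following.*

*(a) The sequence $\tau_n$ is bounded away from zero.*

*(b) We have $\tau_n/\delta_n\to\infty$, and there are sets $\mathcal S_n$ with $\log N(\sqrt n\delta_n,\mathcal S_n,\|\cdot\|_2)=O(n\delta_n^2)$ and $\Pi\{s\notin\mathcal S_n\}\le e^{-En\delta_n^2}$ for a sufficiently large constant $E$.*

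*Then the total variation distance between the posterior of $\beta$ and $\mathrm N_p(\hat\beta,\mathcal I_n^{-1})$ tends to zero in probability.*

*Proof.* Put $\theta=\mathcal I_n^{1/2}(\beta-\beta_0)$. Then $\|h\|_2=\|\theta\|_2$ and $h_i^2\le L\|\theta\|_2^2/n$ for a constant $L$. The first condition of Theorem 4 holds with $t_n^2\asymp n\delta_n^2$, so (11) is available. We first show that, for some $\eta_n\to0$, the posterior concentrates on
$$
G=\Big\{\sigma:\sum_i|\omega_i-1|+\sum_i(\omega_i-1)^2z_i^2\le\eta_nn\Big\}.
$$

*Case (a).* Partition $\mathbb R^p$ into cubes of side $n^{-1/2}$. By the moment assumption, the sum in (8) is $O(n^{p/2})$, so (8) holds with $n\epsilon_n^2\asymp\log n$. For small fixed $\eta$, the design assumptions give $\|Xu\|_{2,\eta}\ge\|Xu\|_2/2$ for all $u$. Theorem 3 therefore shows that $\|h\|_\infty\to0$ under the posterior.

Consider the bounded function $\psi(x)=e\cos(\sqrt2x)-2\sqrt e\cos x+1$. It satisfies
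$$
\mathbb E_{\mu,\sigma}\psi(z_i)=\big(e^{(1-1/\omega_i)/2}-1\big)^2+O(h_i^2).
$$
Because $\omega_i$ is bounded above, the square is at least $c_1(\omega_i-1)^2$ for a constant $c_1>0$. Fix $a>0$, and reject when $\sum_i\psi(z_i)>c_1an/2$. By Hoeffding's inequality, this test has errors exponentially small in $n$ against $\sum_i(\omega_i-1)^2>an$, provided that $\|h\|_\infty$ is small. By (11), $\sum_i(\omega_i-1)^2=o(n)$ under the posterior. Since $\sum_iz_i^4=O_P(n)$, the Cauchy–Schwarz inequality gives the claim.

*Case (b).* Apply Theorem 4 to the sieve $\{\|\beta\|_2\le e^{C_1t_n^2},\ s\in\mathcal S_n\}$ with $C_1$ large. Under the posterior, $\sum_i\min(1,h_i^2+s_i^2)=O(n\delta_n^2)$. Since $\sum_i\min(1,h_i^2)\ge\min(\|\theta\|_2^2,n/L)$, we obtain $\|h\|_\infty=O(\delta_n)$. The set $T=\{i:|s_i|>1\}$ has size $O(n\delta_n^2)$. By the Cauchy–Schwarz inequality, the indices outside $T$ contribute $o(n)$ to the sums defining $G$, and $\sum_{i\in T}z_i^2=o(n)$.

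We have $\omega_i\le b_n$ for a sequence $b_n\ge1$ with $b_n\delta_n^2\to0$. Hence $\sum_{i\in T}|\omega_i-1|=o(n)$. Under $(\mu,\sigma)$, the variable $\sum_{i\in T}\omega_i(z_i-h_i)^2$ is chi-squared with $|T|$ degrees of freedom. By (11), it is $O(n\delta_n^2)$ under the posterior. Therefore
$$
\sum_{i\in T}\omega_i^2z_i^2\le2b_n\sum_{i\in T}\omega_i(z_i-h_i)^2+2b_n^2|T|\,\|h\|_\infty^2=o(n),
$$
which gives the claim.

*The limit distribution.* Conditionally on $G$, the posterior density of $\theta$ is proportional to
$$
\pi_n(\theta)R(\theta)e^{\theta^TZ-\|\theta\|_2^2/2},\qquad
R(\theta)=\int e^Y\nu(d\sigma\mid G),\qquad Y=\sum_i(\omega_i-1)(z_ih_i-h_i^2/2).
$$
Here $Z=\mathcal I_n^{1/2}(\hat\beta-\beta_0)\sim\mathrm N_p(0,I_p)$. The function $\pi_n$ is the prior density divided by its value at $\beta_0$, so it is bounded and tends to one pointwise. Set $R=1$ on the negligible event $\nu(G)=0$.

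Both $G$ and $\nu$ depend only on the $|z_i|$. Put $x=L\eta_n\|\theta\|_2^2$. For $\sigma\in G$, the average of $(e^Y-1)^2$ over the signs of the $z_i$ is at most $e^{3x}-2e^{-x/2}+1$. Hence $\mathbb E_0|R(\theta)-1|$ tends to zero for each $\theta$ and is at most $2e^{3x/2}$. Dominated convergence on events where $Z$ is bounded gives
$$
\int|\pi_n(\theta)R(\theta)-1|\,e^{\theta^TZ-\|\theta\|_2^2/2}\,d\theta\to0
$$
in probability. Since $\int e^{\theta^TZ-\|\theta\|_2^2/2}d\theta\ge(2\pi)^{p/2}$, normalization completes the proof. $\square$

In part (a), $\delta_n$ may tend to zero arbitrarily slowly. It covers every fixed prior on variance functions that is bounded below and has the truth in its uniform support, in any covariate dimension. It is a Bayesian counterpart of the adaptive estimators of Carroll (1982) and Robinson (1987). The use of sign symmetry for estimated weights goes back to Kakwani (1967).

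The order of $\tau_n$ in part (b) cannot be improved.

**Example 5 (Sharpness of the lower bound).** Let $y_i\sim\mathrm N(0,1)$ and $\mu_i=\beta$, with $\beta\sim\mathrm N(0,1)$. Take $\delta_n=n^{-a}$ with $0<a<1/4$, and let $(n\delta_n^2)^{-1/2}\ll\tau_n\le\delta_n$. Put $m=\lfloor n\delta_n^2\tau_n^2\rfloor$, which tends to infinity. Give mass $e^{-n\delta_n^2}$ to the true $\sigma_0$. Give the remaining mass to the vector $\sigma^*$ whose first $m$ coordinates equal $\tau_n$ and whose other coordinates equal one. Every condition of part (b) holds except $\tau_n/\delta_n\to\infty$.

The log Bayes factor of $\sigma^*$ against $\sigma_0$ is at least
$$
-\frac1{2\tau_n^2}\sum_{i\le m}y_i^2-O_P(1)=-\{\tfrac12+o_P(1)\}\,n\delta_n^2 ,
$$
so the posterior selects $\sigma^*$. Given $\sigma^*$, the posterior of $\beta$ is normal with variance $(1+o(1))/n$. Its mean is
$$
\frac{1+o(1)}n\Big\{\sum_{i\le n}y_i+(\tau_n^{-2}-1)\sum_{i\le m}y_i\Big\}.
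$$
The second sum contributes a normal term with standard deviation $(1+o(1))\,n^{-1/2}\delta_n/\tau_n$. Thus the conclusion of Theorem 5 fails when $\tau_n=\delta_n$, and root-$n$ contraction fails when $\tau_n\ll\delta_n$. In particular, the restriction to $\Sigma_\kappa$ cannot be deleted from Theorem 2.

## 4. Discussion

The rate for the mean in (1) is governed by the prior for the mean. A variance prior can make the posterior ignore observations, which the weighted loss records, or give them too much weight, which the lower bound prevents. Its complexity plays no role. By an orthogonal change of coordinates, Theorem 2 also applies when the true and fitted covariance matrices share a known eigenbasis, as for circularly stationary errors. Example 4 shows that it fails for general covariance matrices.

Several questions remain. We have not optimized the power of $\kappa$ in Theorem 2, and Example 5 establishes sharpness only for rates slower than $n^{-1/4}$. Our contraction rates are expressed through $\bar\sigma$, so they do not capture the gain from a few very precise observations, which Han et al. (2026) study for a scalar mean. Heavy-tailed true errors would require a different version of Theorem 1.

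## References

Carroll, R. J. (1982). Adapting for heteroscedasticity in linear models. *Annals of Statistics*, 10:1224–1233.

Chae, M., Lin, L., and Dunson, D. B. (2019). Bayesian sparse linear regression with unknown symmetric error. *Information and Inference*, 8:621–653.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366.

Ghosal, S., Ghosh, J. K., and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Annals of Statistics*, 28:500–531.

Ghosal, S. and van der Vaart, A. W. (2007). Convergence rates of posterior distributions for noniid observations. *Annals of Statistics*, 35:192–223.

Han, Y., Shetty, A., and Shkrob, J. (2026). An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.

Hu, Y. (2010). On the convergence of Bayesian regression models. arXiv:1010.1049.

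Jeong, S. (2025). $L_2$-norm posterior contraction in Gaussian models with unknown variance. arXiv:2506.00401.

Jeong, S. and Ghosal, S. (2021). Unified Bayesian theory of sparse linear regression with nuisance parameters. *Electronic Journal of Statistics*, 15:3040–3111.

Kakwani, N. C. (1967). The unbiasedness of Zellner's seemingly unrelated regression equations estimators. *Journal of the American Statistical Association*, 62:141–142.

Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 157–158:249–271.

Metropolis, N., Rosenbluth, A. W., Rosenbluth, M. N., Teller, A. H., and Teller, E. (1953). Equation of state calculations by fast computing machines. *Journal of Chemical Physics*, 21:1087–1092.

Naor, A., Peres, Y., Schramm, O., and Sheffield, S. (2006). Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Mathematical Journal*, 134:165–197.

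Norets, A. (2015). Bayesian regression with nonparametric heteroskedasticity. *Journal of Econometrics*, 185:409–419.

Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica*, 55:875–891.

Seizilles, F. and Siebel, M. (2026). Posterior contraction under misspecification and heteroscedasticity in non-linear inverse problems. arXiv:2603.28177.

Shen, W. and Ghosal, S. (2015). Adaptive Bayesian procedures using random series priors. *Scandinavian Journal of Statistics*, 42:1194–1213.

van der Vaart, A. W. and van Zanten, J. H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. *Annals of Statistics*, 36:1435–1463.

Walker, S. (2004). New approaches to Bayesian consistency. *Annals of Statistics*, 32:2028–2043.

Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 34:2180–2210.
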